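\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\bD}{\mathbf D}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\LARGE\bf Variance Reduction for Monotone Variational Inequalities beyond the Bregman Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone variational inequalities (VIs) whose operator is an average of $n$ components that are Lipschitz in mean square. Known variance-reduced methods reach a gap of $\epsilon$ with $\cO(n+\sqrt n/\epsilon)$ component evaluations. We show that this bound can be improved polynomially on standard domains, with no additional assumption on the operator. Our method works in any norm and replaces the Bregman diameter by the length of a cutting game on the domain. On the simplex with the Euclidean norm it needs $\tO(n+n^{3/4}/\sqrt\epsilon)$ evaluations. More generally, on the $\ell_p$ ball with the $\ell_{\max\{2,p\}}$ norm, we show that the high-dimensional complexity is $\widetilde\Theta(n+n^{\max\{1-p/4,\,1/2\}}\epsilon^{-p/2})$ for every $1\le p<\infty$. The lower bound holds for all randomized algorithms with feasible queries.
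\end{abstract}

\section{Introduction}\label{sec:intro}
Fix a finite-dimensional space $\mathcal X$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, a closed convex set $X\subseteq\mathcal X$, and a proper, convex, lower-semicontinuous function $h$. The variational inequality (VI) of an operator $F:X\to\mathcal X^*$ asks for $x^*\in X\cap\operatorname{dom}h$ with
\begin{equation}\label{eq:vi}
\ip{F(x^*),x-x^*}+h(x)-h(x^*)\ge0\qquad\text{for all }x\in X.
\end{equation}
Convex programs, convex-concave saddle point problems and monotone games all take this form with a monotone $F$. We assume that a solution exists and fix a compact convex set $Z\subseteq X$ containing one. Accuracy is measured by the gap function
\[
\cG(y)\triangleq\sup_{x\in Z}\{\ip{F(x),y-x}+h(y)-h(x)\}.
\]

When the operator is built from data, it is usually an average $F=\frac1n\sum_{i=1}^nF_i$. The cost of a method is then the number of \emph{calls}, that is, evaluations of one $F_i$ at one point. The usual regularity condition is
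\begin{equation}\label{eq:ms}
\frac1n\sum_{i=1}^n\|F_i(x)-F_i(y)\|_*^2\le L^2\|x-y\|^2\qquad\text{for all }x,y\in X.
\end{equation}
Under \eqref{eq:ms} and monotonicity, the main result of Alizadeh, Yazdandoost Hamedani and Jalilzadeh \cite[Theorem 1 and Corollary 1]{AYJ} gives an expected gap of $\epsilon$ after
\begin{equation}\label{eq:old}
\cO\big(n+\sqrt n\,LB/\epsilon\big)
\end{equation}
calls. Here $B=\sup_{x\in Z}\bD(x,x_0)$ is the Bregman diameter, and $\bD$ is the Bregman distance of a $1$-strongly convex function. This rate is regarded as optimal because of lower bounds on Euclidean balls. Bregman distances, however, are mostly used on other sets, such as the simplex, where those lower bounds do not apply. We therefore ask:
\begin{center}
\emph{Can variance reduction use the shape of the domain to beat $\sqrt n/\epsilon$, and by how much?}
\end{center}
We show that it can, and we determine the optimal exponents of $n$ and $\epsilon$ on $\ell_p$ balls.

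\subsection{Related work}
Let $\B_p$ be the unit $\ell_p$ ball of $\R^d$. In the \emph{$(p,q)$ setting}, $Z\subseteq R\B_p$ and \eqref{eq:ms} holds for the $\ell_q$ norm. We then write $\kappa\triangleq LR^2/\epsilon$.

\noindent\textbf{Finite-sum problems:}
Mirror-Prox \cite{Nem} needs $\cO(n+nLB/\epsilon)$ calls. Variance reduction was applied to strongly monotone problems in \cite{PB} and to matrix games in \cite{CJST}. The bound \eqref{eq:old} was obtained for saddle point problems in \cite{YJ} and for VIs in \cite{AM,AYJ}. Han, Xie and Zhang \cite{HXZ} proved a matching Euclidean lower bound. For the Euclidean residual, the rate $n+\sqrt n/\epsilon$ was reached up to logarithms in \cite{CAD} and without them by Zhou \cite{Zhou}. In all these bounds the domain affects the constants but not the exponents. The paper \cite{AYJ} also treats weak Minty problems, which we do not consider.

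\noindent\textbf{Mismatched geometry:}
Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM} and Mart\'inez-Rubio and Guzm\'an \cite{MG} obtained faster rates for convex minimization when $p<q$. The work closest to ours is that of Loginov et al.\ \cite{Log}. They combine extragradient steps with deep cuts at Steiner points, whose stability was exploited in \cite{BKLLS}. This solves monotone VIs in the $(1,2)$ setting with $\tO(1+\sqrt\kappa)$ evaluations of the full operator, which they show to be optimal for deterministic methods. For a finite sum their method costs $\tO(n+n\sqrt\kappa)$ calls. Table~\ref{tab} compares these bounds with ours.

\begin{table}[h]
\centering
\caption{Calls needed in high dimension, up to logarithms and factors depending on $p$. In the third row, $\theta=(1+2/p-2/q)^{-1}<1$.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
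Setting & Bound from \cite{AYJ,AM,Log} & This paper & Lower bound\\\hline
$p=1$, $q\ge2$ & $n+\min\{\sqrt n\,\kappa,\ n\sqrt\kappa\}$ & $n+n^{3/4}\sqrt\kappa$ & matching\\\hline
$1<p<2\le q$ & $n+\sqrt n\,\kappa$ & $n+n^{1-p/4}\kappa^{p/2}$ & matching\\\hline
$1\le p<q<2$ & $n+\sqrt n\,\kappa$ & $n+n^{1-\theta/2}\kappa^{\theta}$ & not proved\\\hline
$2<p=q<\infty$ & $n+\sqrt n\,d^{1-2/p}\kappa$ & $n+\sqrt n\,\kappa^{p/2}$ & matching\\\hline
\end{tabular}
\end{table}

\subsection{Contribution}
We define a \emph{cutting number} $\cN(\delta)$ that depends only on $X$, $Z$ and the norm. Theorem~\ref{thm:main} shows that, under the assumptions behind \eqref{eq:old},
\[
\cO\big(n\log(2n)\,\cN(\sqrt n\,\epsilon/L)\big)
\]
expected calls give a point whose gap is at most $\epsilon$ with probability one. Since $\cN(\delta)\le1+2B/\delta$, this is within a factor $\cO(\log(2n))$ of \eqref{eq:old} for every choice of Bregman distance. It is polynomially smaller in the first three rows of Table~\ref{tab}. For example, on the simplex with $q=2$ and $\kappa=n$, both earlier bounds are $n^{3/2}$ and ours is $n^{5/4}$.

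Theorem~\ref{thm:uc} extends \eqref{eq:old} to uniformly convex generating functions and gives the last row, which is free of the dimension. Theorem~\ref{thm:lower} shows that the joint dependence on $n$ and $\epsilon$ is optimal, up to logarithms, whenever $p\le2\le q$ or $p=q\ge2$. It makes no linear-span assumption on the algorithm.

All our results concern oracle complexity. The cutting strategies make no calls, but they need much more arithmetic than a mirror step.

\subsection{Application}
\noindent\textbf{Games with averaged payoffs:}
Consider $\min_u\max_v\frac1n\sum_if_i(u,v)$ over two simplices, with a convex-concave average. This is \eqref{eq:vi} with $F_i=(\nabla_uf_i,-\nabla_vf_i)$ and $Z\subseteq2\B_1$. Our bounds apply for each $q\in[1,2]$ with the corresponding constant $L$, which is nondecreasing in $q$. The choice $q=1$ recovers the rate of the entropy setup up to logarithms. The choice $q=2$ is better when the two constants are comparable, as for $f_i=v^\top A_iu$ with a bounded number of nonzero entries in each row and column of $A_i$.

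\noindent\textbf{Group-robust sparse learning:}
Let $f_{j,i}$ be the smooth convex loss of sample $i$ in group $j$. Minimizing the worst group loss over $\|u\|_1\le R$ is the saddle point problem of $\frac1n\sum_i\sum_jv_jf_{j,i}(u)$, with $v$ in a simplex. Here $Z\subseteq(R+1)\B_1$.

\subsection{Organization of the paper}
Section~\ref{sec:pre} defines and bounds the cutting number. Section~\ref{sec:alg} describes the algorithm and analyzes one round. The upper bounds are proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:pre}
Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. We write $\Delta_N$ for the probability simplex in $\R^N$, $[t]$ for $\{1,\dots,t\}$, and $\mathbb I_X$ for the convex indicator of $X$. The notation $\tO$ hides logarithmic factors, including powers of $\log d$. We assume $d\ge3$ and let $g$ be a standard Gaussian vector in $\R^d$.

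The following facts are standard; see \cite[Chapter 5]{Beck}.

\begin{lemma}\label{lem:std}
Let $\phi$ be proper, lower-semicontinuous and $\mu$-strongly convex, and put $x_\phi(s)\triangleq\argmin_x\{\ip{s,x}+\phi(x)\}$. Then, for all $x$,
\begin{equation}\label{eq:growth}
\ip{s,x_\phi(s)-x}+\phi(x_\phi(s))-\phi(x)\le-\tfrac\mu2\|x-x_\phi(s)\|^2.
\end{equation}
The map $x_\phi$ is $(1/\mu)$-Lipschitz and is the gradient of the concave function $s\mapsto\min_x\{\ip{s,x}+\phi(x)\}$. Also, for $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in the $\ell_r$ norm.
\end{lemma}

\begin{definition}
A \emph{regularizer} is a lower-semicontinuous, $1$-strongly convex function $\omega:X\to[0,\infty)$. Its \emph{center} is its minimizer $c$. By \eqref{eq:growth}, $\omega(x)\ge\frac12\|x-c\|^2$ on $X$.
\end{definition}

\begin{definition}
The \emph{cutting game} at level $\delta>0$ starts from $Z_1=Z$. In round $k$ the player chooses a regularizer $\omega_k$. The opponent then chooses a compact convex set
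\[
Z_{k+1}\subseteq\{x\in Z_k:\omega_k(x)\ge\delta\}.
\]
The game ends when this set is empty. The \emph{cutting number} $\cN(\delta)$ is the least number of rounds within which the player can force the game to end.
\end{definition}

The next two lemmas bound $\cN$. Part (b) of Lemma~\ref{lem:cut} is the Steiner point argument of \cite{BKLLS,Log}. Movement bounds of the kind behind part (c) are due to \cite{MG}; see also \cite{BGMM}. We include short proofs in the form we need.

\begin{lemma}\label{lem:gauss}
If $\varphi:\R^d\to[0,\infty)$ is $D$-Lipschitz in the Euclidean norm, then for every $T\ge1$,
\[
\|\E\nabla\varphi(g)\|_2\le(1+2\sqrt{\log T})\,\E\varphi(g)+D/T.
\]
\end{lemma}
\begin{proof}
Let $u$ be a unit vector, $\xi=\ip{u,g}$ and $b=2\sqrt{\log T}$. Gaussian integration by parts and $\varphi\ge0$ give
\[
\ip{u,\E\nabla\varphi}=\E[\xi\varphi]\le b\,\E\varphi+\big(\E(\xi-b)_+^2\big)^{1/2}(\E\varphi^2)^{1/2}.
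\]
Shifting the Gaussian density by $b$ shows that $\E(\xi-b)_+^2\le e^{-b^2/2}=T^{-2}$. The Gaussian Poincar\'e inequality gives $(\E\varphi^2)^{1/2}\le\E\varphi+D$.
\end{proof}

\begin{lemma}\label{lem:cut}
There is an absolute constant $C$ such that the following hold for all $\delta>0$ and integers $T\ge1$.

\noindent(a) In any norm, $\cN(\delta)\le1+2B/\delta$, where $B=\sup_Z\omega_0$ and $\omega_0$ is any regularizer, for instance $\bD(\cdot,x_0)$.

\noindent(b) In the Euclidean norm, let $\mathsf w=\E\max_{x\in Z}\ip{g,x}$ be the Gaussian width of $Z$. If $T^2\delta\ge C\mathsf w^2\log(2T)$, then $\cN(\delta)\le T$.

\noindent(c) Let $1\le p\le q\le2$, $Z\subseteq R\B_p$, $\|\cdot\|=\|\cdot\|_q$ and $\theta=(1+2/p-2/q)^{-1}$. If $T^{1/\theta}\delta\ge CR^2(\log d)^3\log(2T)$, then $\cN(\delta)\le T$.
\end{lemma}
\begin{proof}
(a) Let $m_k=\min_{Z_k}\omega_0$. Strictly separate the compact convex set $Z_k\times\{m_k-\delta/2\}$ from the epigraph of $\omega_0$. The hyperplane is not vertical because $Z_k\subseteq X$. Hence there is an affine function $a_k$ with $a_k\le\omega_0$ on $X$ and $a_k\ge m_k-\delta/2$ on $Z_k$. The player chooses $\omega_k=\omega_0-a_k$. If $Z_{k+1}\ne\emptyset$, then $m_{k+1}\ge m_k+\delta/2$. Since $0\le m_k\le B$, the claim follows.

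In (b) and (c) we describe a strategy with centers $c_k\in Z_k$ and suppose that $Z_{T+1}\neq\emptyset$. Then $\omega_k(c_{k+1})\ge\delta$ for all $k\le T$. We show that this contradicts the hypothesis on $T$.

(b) Let $f_k$ be the support function of $Z_k$, $c_k=\E\nabla f_k(g)\in Z_k$ and $\omega_k=\frac12\|\cdot-c_k\|_2^2$. The functions $f_k$ decrease with $k$, and $0\le\E f_k\le\mathsf w$. Thus $\E(f_k-f_{k+1})\le\mathsf w/T$ for some $k\le T$. The function $f_k-f_{k+1}$ has Lipschitz constant at most $\operatorname{diam}Z\le\sqrt{2\pi}\,\mathsf w$. Lemma~\ref{lem:gauss} gives $\|c_k-c_{k+1}\|_2\le C\mathsf w\sqrt{\log(2T)}/T$. This contradicts $\omega_k(c_{k+1})\ge\delta$ when the constant in the statement is large enough.

(c) Put $\Lambda=4\log d$. For $s\in[1,2]$ let $r=\max\{s,1+1/\log d\}$ and $\Omega_s(x)=\frac{e^2}{2(r-1)}\|x\|_r^2$. Since $\|x\|_r\le\|x\|_s\le e\|x\|_r$, the function $\Omega_s$ is $1$-strongly convex in $\ell_s$ and satisfies $\Omega_s(x)\le\Lambda\|x\|_s^2$.

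Split a vector of $R\B_p$ into its entries of magnitude above $RT^{-1/p}$ and the rest. This shows that
\[
R\B_p\subseteq\alpha_1\B_1+\alpha_2\B_q,\qquad\alpha_1=RT^{1-1/p},\quad\alpha_2=RT^{1/q-1/p}.
\]
The sets $Y_k=\{(u,v)\in\B_1\times\B_q:\alpha_1u+\alpha_2v\in Z_k\}$ are therefore nonempty, compact, convex and nested. Define
\[
f_k(g)=\max_{(u,v)\in Y_k}\{\ip{g,u}-\Omega_1(u)-\Omega_q(v)\}.
\]
The maximizer $(u_k(g),v_k(g))$ is unique, so $\nabla f_k=u_k$. Let $(\bar u_k,\bar v_k)\in Y_k$ be its expectation. The player uses $c_k=\alpha_1\bar u_k+\alpha_2\bar v_k\in Z_k$ and $\omega_k=\Omega_q(\cdot-c_k)$.

We have $-2\Lambda\le\E f_k\le\E\|g\|_\infty\le\Lambda$, so $\E(f_k-f_{k+1})\le3\Lambda/T$ for some $k\le T$. By strong concavity and $Y_{k+1}\subseteq Y_k$,
\[
f_k-f_{k+1}\ge\tfrac12\|u_k-u_{k+1}\|_1^2+\tfrac12\|v_k-v_{k+1}\|_q^2.
\]
Jensen's inequality now bounds both $\|\bar u_k-\bar u_{k+1}\|_1$ and $\|\bar v_k-\bar v_{k+1}\|_q$ by $\sqrt{6\Lambda/T}$. Lemma~\ref{lem:gauss} with $D=2$ gives $\|\bar u_k-\bar u_{k+1}\|_2\le C\Lambda\sqrt{\log(2T)}/T$. Using $\|u\|_q\le\|u\|_1^{2/q-1}\|u\|_2^{2-2/q}$, we get
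\[
\|c_k-c_{k+1}\|_q\le C\Lambda\sqrt{\log(2T)}\,\big(\alpha_1T^{1/q-3/2}+\alpha_2T^{-1/2}\big).
\]
Both terms in parentheses equal $RT^{-1/(2\theta)}$. On the other hand, $\delta\le\omega_k(c_{k+1})\le\Lambda\|c_k-c_{k+1}\|_q^2$. This is again a contradiction.
\end{proof}

\section{Algorithmic Framework}\label{sec:alg}
We impose two conditions on the operator. The individual components need not be monotone.

\begin{assumption}\label{as:lip}
Condition \eqref{eq:ms} holds with $L>0$. In particular, $F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:mon}
$\ip{F(x)-F(y),x-y}\ge0$ for all $x,y\in X$.
\end{assumption}

For $y\in X\cap\operatorname{dom}h$ define the concave, upper-semicontinuous function
\[
\ell_y(x)\triangleq\ip{F(y),y-x}+h(y)-h(x).
\]
By monotonicity of $F$ and convexity of $h$, every convex combination satisfies
\begin{equation}\label{eq:cert}
\cG\Big(\sum_k\lambda_ky_k\Big)\le\sup_{x\in Z}\sum_k\lambda_k\ell_{y_k}(x).
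\end{equation}
As in level methods \cite{LNN,Log}, we keep the cuts $\{\ell_{y_k}\ge\epsilon\}$ until no point of $Z$ survives.

Each cut is evaluated exactly, at a cost of $n$ calls. We use sampling to make the cut deeper. Given any regularizer $\omega$, we find with $\cO(n\log(2n))$ calls a point $y$ such that $\ell_y\le(L/\sqrt n)\,\omega$ on all of $X$. A deterministic extragradient step gives such an inequality only with a coefficient of order $L$.

Algorithm~\ref{alg} finds $y$ by approximately solving the VI regularized by $(L/\sqrt n)\,\omega$. This amount of regularization goes back to \cite{PB,CJST}. The inner loop combines dual averaging \cite{Nes} with loopless snapshots \cite{KHR}, so it needs no derivative of $\omega$. The acceptance test is a relative error rule in the spirit of \cite{SS}.

\begin{algorithm}[h]
\caption{Variance-reduced cutting method (VR-Cut)}\label{alg}
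\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon>0$ and a strategy for the cutting game at level $\sqrt n\,\epsilon/L$
\STATE $\mu\gets L/\sqrt n$, \ $\beta\gets1/(100n)$, \ $T\gets\lceil200n\log(36n^3)\rceil$, \ $Z_1\gets Z$
\FOR{$k=1,2,\dots$ while $Z_k\ne\emptyset$}
\STATE Get $\omega_k$, with center $c$, from the strategy and set $\phi\gets h+\mathbb I_X+\mu\omega_k$
\REPEAT
\STATE $w_0\gets c$, \ $s_0\gets F(c)$
\FOR{$t=0,\dots,T-1$}
\STATE $x_t\gets x_\phi(s_t)$, and draw $i$ uniformly from $[n]$
\STATE $v_t\gets F(w_t)+F_i(x_t)-F_i(w_t)$
\STATE $s_{t+1}\gets(1-\beta)s_t+\beta v_t$
\STATE $w_{t+1}\gets x_t$ with probability $1/n$, and $w_{t+1}\gets w_t$ otherwise
\ENDFOR
\STATE $\hat x\gets x_\phi(s_T)$, \ $y_k\gets x_\phi(F(\hat x))$
\UNTIL{$\sqrt n\,\|y_k-\hat x\|\le\|y_k-c\|$}
\STATE Evaluate $F(y_k)$ and set $Z_{k+1}\gets\{x\in Z_k:\ell_{y_k}(x)\ge\epsilon\}$
\ENDFOR
\STATE \textbf{Output:} $\bar y=\sum_k\lambda_ky_k$, with convex weights that minimize the right side of \eqref{eq:cert}
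\end{algorithmic}
\end{algorithm}

The value $F(w_t)$ is stored and is recomputed only when the snapshot changes. We call one pass through the repeat loop a \emph{trial}. Both assumptions are in force in the next two lemmas.

\begin{lemma}\label{lem:valid}
An accepted point satisfies $\ell_{y_k}(x)\le\mu\,\omega_k(x)$ for all $x\in X$.
\end{lemma}
\begin{proof}
Write $y=y_k$. The test gives $\|F(y)-F(\hat x)\|_*\le L\|y-\hat x\|\le\mu\|y-c\|$. By \eqref{eq:growth} with $s=F(\hat x)$,
\begin{align*}
\ell_y(x)+\mu\omega_k(y)-\mu\omega_k(x)&\le\ip{F(y)-F(\hat x),y-x}-\tfrac\mu2\|x-y\|^2\\
&\le\tfrac1{2\mu}\|F(y)-F(\hat x)\|_*^2\le\tfrac\mu2\|y-c\|^2\le\mu\omega_k(y).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:trial}
Given the past, each trial is accepted with probability at least $1/2$.
\end{lemma}
\begin{proof}
We first find a point with $y^*=x_\phi(F(y^*))$. Fix $z\in\operatorname{dom}\phi$ and add to $\phi$ the indicator of a closed ball around $z$. Brouwer's theorem gives a fixed point $y$ of the modified map. By monotonicity, $\ip{F(z),y-z}+\phi(y)\le\phi(z)$. Strong convexity then bounds $y$ independently of the radius. For a large radius the ball constraint is inactive, and we take $y^*=y$.

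Put $s^*=F(y^*)$ and $r=\|c-y^*\|$, and define
\[
P(s)=\ip{s,y^*}+\phi(y^*)-\min_x\{\ip{s,x}+\phi(x)\},\qquad W_t=\tfrac\mu2\|w_t-y^*\|^2.
\]
By Lemma~\ref{lem:std}, $P$ is convex, its gradient $y^*-x_\phi(s)$ is $(1/\mu)$-Lipschitz, and
\begin{equation}\label{eq:P}
\tfrac\mu2\|x_\phi(s)-y^*\|^2\le P(s)\le\tfrac1{2\mu}\|s-s^*\|_*^2.
\end{equation}
Write $s_{t+1}=(1-\beta)\big[s_t+\frac\beta{1-\beta}(v_t-s^*)\big]+\beta s^*$. Convexity, $P(s^*)=0$, smoothness and $\beta\le1/2$ give
\[
P(s_{t+1})\le(1-\beta)P(s_t)+\beta\ip{v_t-s^*,y^*-x_t}+\tfrac{\beta^2}\mu\|v_t-s^*\|_*^2.
\]
Let $\E_t$ denote expectation given the history before step $t$. Since $\E_tv_t=F(x_t)$, the middle term has nonpositive expectation by monotonicity. Moreover,
\[
v_t-s^*=[F(w_t)-F(y^*)]+[F_i(x_t)-F_i(y^*)]-[F_i(w_t)-F_i(y^*)].
\]
Using \eqref{eq:ms}, \eqref{eq:P} and $L^2=n\mu^2$, we obtain
\[
\E_t\|v_t-s^*\|_*^2\le3L^2\|x_t-y^*\|^2+6L^2\|w_t-y^*\|^2\le n\mu\,(6P(s_t)+12W_t).
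\]
Consequently,
\begin{align*}
\E_tP(s_{t+1})&\le(1-\beta+6n\beta^2)P(s_t)+12n\beta^2W_t,\\
\E_tW_{t+1}&\le(1-\tfrac1n)W_t+\tfrac1nP(s_t).
\end{align*}
For $V_t=P(s_t)+W_t/400$ and $\beta=1/(100n)$, these inequalities yield
\[
\E_tV_{t+1}\le\big(1-\tfrac{0.0069}n\big)P(s_t)+\big(1-\tfrac{0.52}n\big)\tfrac{W_t}{400}\le\big(1-\tfrac1{200n}\big)V_t.
\]
By \eqref{eq:P}, $V_0\le n\mu r^2$. Hence $\E\|\hat x-y^*\|^2\le2nr^2e^{-T/(200n)}\le r^2/(18n^2)$.

It follows that $\|\hat x-y^*\|\le r/(3n)$ with probability at least $1/2$, also when $r=0$. The map $x_\phi\circ F$ is $\sqrt n$-Lipschitz, so on this event $\|y_k-y^*\|\le r/(3\sqrt n)$. Therefore $\sqrt n\,\|y_k-\hat x\|\le2r/3\le\|y_k-c\|$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Arbitrary norms and domains}
We now combine the two lemmas into our main upper bound.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip} and \ref{as:mon} hold. Run VR-Cut with a strategy that ends the cutting game within $K$ rounds; the best strategy has $K=\cN(\sqrt n\,\epsilon/L)$. With probability one, the method stops and returns $\bar y\in X$ with $\cG(\bar y)\le\epsilon$. The expected numbers of calls and of evaluations of $x_\phi$ are $\cO(nK\log(2n))$, with an absolute constant.
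\end{theorem}
\begin{proof}
Each $Z_{k+1}$ is compact and convex. By Lemma~\ref{lem:valid}, its points satisfy $\omega_k\ge\epsilon/\mu=\sqrt n\,\epsilon/L$. Thus the algorithm makes legal moves for the opponent, and it stops after $K'\le K$ rounds.

At that time $\min_{k\le K'}\ell_{y_k}(x)<\epsilon$ for every $x\in Z$. Sion's minimax theorem on $\Delta_{K'}\times(Z\cap\operatorname{dom}h)$ gives
\[
\min_{\lambda\in\Delta_{K'}}\sup_{x\in Z}\sum_k\lambda_k\ell_{y_k}(x)=\sup_{x\in Z}\min_{k\le K'}\ell_{y_k}(x)\le\epsilon.
\]
By \eqref{eq:cert}, $\cG(\bar y)\le\epsilon$.

Given the past, a trial makes at most $3T+2n$ calls in expectation and evaluates $x_\phi$ exactly $T+2$ times. By Lemma~\ref{lem:trial}, the $j$th trial of a round is started with probability at most $2^{1-j}$. A round therefore costs at most $2(3T+2n)+n=\cO(n\log(2n))$ expected calls.
\end{proof}

\begin{corollary}\label{cor:rates}
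Under Assumptions~\ref{as:lip} and \ref{as:mon}, VR-Cut reaches a gap of $\epsilon$ with the following expected numbers of calls.

\noindent(a) In any norm and for any Bregman diameter $B$: $\cO\big((n+\sqrt nLB/\epsilon)\log(2n)\big)$.

\noindent(b) In the Euclidean norm, if $Z$ has Gaussian width $\mathsf w$: $\tO\big(n+n^{3/4}\,\mathsf w\sqrt{L/\epsilon}\big)$.

\noindent(c) In the $(p,q)$ setting with $1\le p\le\min\{q,2\}$:
\[
\tO\big(n+n^{1-\theta/2}\kappa^\theta\big),\qquad\theta=\Big(1+\frac2p-\frac2{\min\{q,2\}}\Big)^{-1}.
\]
For $q\ge2$ this is $\tO(n+n^{1-p/4}\kappa^{p/2})$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:cut} with $\delta=\sqrt n\,\epsilon/L$. Part (a) is immediate. Parts (b) and (c) of the lemma give $K=\tO(1+\mathsf w/\sqrt\delta)$ and $K=\tO(1+(\kappa/\sqrt n)^\theta)$. For $q>2$, condition \eqref{eq:ms} in $\ell_q$ implies the same condition in $\ell_2$, so we run the method in the Euclidean norm.
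\end{proof}

\begin{remark}
Every Bregman diameter satisfies $B\ge(\operatorname{diam}Z)^2/8$. On an $\ell_p$ ball or a simplex, no choice of generating function can therefore bring \eqref{eq:old} below order $n+\sqrt n\,\kappa$. When the second term dominates, Corollary~\ref{cor:rates}(c) improves on it by the factor $(\kappa/\sqrt n)^{1-\theta}$, up to logarithms. We have $\theta<1$ exactly when $p<\min\{q,2\}$.
\end{remark}

\subsection{Uniformly convex generating functions}
On $R\B_p$ with $p=q>2$, every Bregman diameter is at least $\frac12R^2d^{1-2/p}$. To see this, start at the origin and add $\pm Rd^{-1/p}e_j$ with random signs for $j=1,\dots,d$. Each step raises the expectation of a $1$-strongly convex function by at least $\frac12R^2d^{-2/p}$. To remove the dimension we weaken strong convexity, as is classical for mirror descent \cite{NY}.

\begin{assumption}\label{as:uc}
The function $\psi$ is convex and continuously differentiable on a neighborhood of $X$. For some $\gamma\ge2$ and all $x,y\in X$,
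\[
\bD(x,y)\triangleq\psi(x)-\psi(y)-\ip{\nabla\psi(y),x-y}\ge\|x-y\|^\gamma.
\]
\end{assumption}

We use the variance-reduced Mirror-Prox iteration of Alacaoglu and Malitsky \cite{AM} with a new step size. Fix $x_0\in X$ and put $x_j=x_0$ for $j<0$. Run $K$ epochs of $n$ steps. For $kn\le t<(k+1)n$ define
\begin{gather*}
w_t=\frac1n\sum_{j=(k-1)n+1}^{kn}x_j,\qquad A_t(x)=\frac1n\sum_{j=(k-1)n+1}^{kn}\bD(x,x_j),\\
Q_t(x)=\tau h(x)+\bD(x,x_t)+\tfrac1nA_t(x).
\end{gather*}
With a fresh uniform index $i$, step $t$ computes
\begin{equation}\label{eq:mp}
\begin{aligned}
y_t&=\argmin_{x\in X}\{\tau\ip{F(w_t),x}+Q_t(x)\},\qquad v_t=F(w_t)+F_i(y_t)-F_i(w_t),\\
x_{t+1}&=\argmin_{x\in X}\{\tau\ip{v_t,x}+Q_t(x)\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:uc}
Let Assumptions~\ref{as:lip}--\ref{as:uc} hold, and let $B>0$ bound $\bD(\cdot,x_0)$ on $Z$. Put $T=nK$, $r=(B/K)^{1/\gamma}$, $\gamma'=\gamma/(\gamma-1)$ and $\tau=(B/(5T))^{1/\gamma'}/(Lr)$. The iteration \eqref{eq:mp} makes $3T$ calls, and $\bar y=\frac1T\sum_{t<T}y_t$ satisfies
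\[
\E\,\cG(\bar y)\le20L\,n^{-1/\gamma}(B/K)^{2/\gamma}.
\]
\end{theorem}
\begin{proof}
The function $Q_t-(1+\frac1n)\psi$ is convex. The optimality conditions in \eqref{eq:mp} therefore give, for $x\in X\cap\operatorname{dom}h$,
\begin{align*}
\tau\ip{F(w_t),y_t-x_{t+1}}+Q_t(y_t)-Q_t(x_{t+1})&\le-\|x_{t+1}-y_t\|^\gamma,\\
\tau\ip{v_t,x_{t+1}-x}+Q_t(x_{t+1})-Q_t(x)&\le-(1+\tfrac1n)\bD(x,x_{t+1}).
\end{align*}
Let $b_t=\|y_t-w_t\|$. Jensen's inequality gives $A_t(y_t)\ge b_t^\gamma$. Add the two inequalities and use $ab\le a^{\gamma'}+b^\gamma$ for $a,b\ge0$:
\begin{align}\label{eq:step}
\tau[\ip{v_t,y_t-x}+h(y_t)-h(x)]&\le\bD(x,x_t)+\tfrac1nA_t(x)-(1+\tfrac1n)\bD(x,x_{t+1})\nonumber\\
&\quad+(\tau\|v_t-F(w_t)\|_*)^{\gamma'}-b_t^\gamma/n.
\end{align}
Since $\sum_{t<T}\frac1nA_t(x)=\bD(x,x_0)+\frac1n\sum_{j=1}^{T-n}\bD(x,x_j)$, the terms on the first line of the right side sum to at most $2\bD(x,x_0)$.

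Let $\xi_t=F(y_t)-v_t$. Following \cite{NJLS}, define $z_0=x_0$ and $z_{t+1}=\argmin_{z\in X}\{\tau\ip{\xi_t,z}+\bD(z,z_t)\}$. The same optimality argument gives
\begin{equation}\label{eq:ghost}
\tau\ip{\xi_t,z_t-x}\le\bD(x,z_t)-\bD(x,z_{t+1})+(\tau\|\xi_t\|_*)^{\gamma'}.
\end{equation}
The left sides of \eqref{eq:step} and \eqref{eq:ghost} add up to $\tau\ell_{y_t}(x)-\tau\ip{\xi_t,y_t-z_t}$. The last term has mean zero and does not depend on $x$. Since $\gamma'\le2$, condition \eqref{eq:ms} implies
\[
\E_t\|v_t-F(w_t)\|_*^{\gamma'}\le(Lb_t)^{\gamma'},\qquad\E_t\|\xi_t\|_*^{\gamma'}\le(2Lb_t)^{\gamma'}\le4(Lb_t)^{\gamma'}.
\]
Sum over $t$, take the supremum over $x\in Z$, and then take expectations. By \eqref{eq:cert},
\[
\tau T\,\E\,\cG(\bar y)\le3B+T\sup_{b\ge0}\big\{5(\tau Lb)^{\gamma'}-b^\gamma/n\big\}.
\]
At $b=r$, both terms in braces equal $B/T$. As $\gamma'\le\gamma$, their difference is nonpositive for $b\ge r$ and at most $B/T$ for $b\le r$. Hence $\E\,\cG(\bar y)\le4B/(\tau T)\le20Lr(B/T)^{1/\gamma}$, which is the claim.
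\end{proof}

\begin{corollary}\label{cor:uc}
Under the assumptions of Theorem~\ref{thm:uc}, an expected gap of $\epsilon$ is reached with at most $3n+3\sqrt n\,B(20L/\epsilon)^{\gamma/2}$ calls. In the $(p,p)$ setting with $2\le p<\infty$, this gives $\cO(n+\sqrt n\,\kappa^{p/2})$ calls, with a constant depending only on $p$.
\end{corollary}
\begin{proof}
Take $K=\lceil B(20L/\epsilon)^{\gamma/2}/\sqrt n\rceil$. For the second claim, combine Clarkson's inequality $|a|^p+|b|^p\ge2|\frac{a+b}2|^p+2|\frac{b-a}2|^p$ with the tangent inequality for $|\cdot|^p$ at $a$. This yields
\[
|b|^p-|a|^p-p|a|^{p-2}a(b-a)\ge2^{1-p}|b-a|^p.
\]
For $x_0\in Z$, the function $\psi(x)=2^{p-1}\|x-x_0\|_p^p$ thus satisfies Assumption~\ref{as:uc} with $\gamma=p$, and we may take $B=(4R)^p$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We build a chain of hidden coordinates that must be discovered in order. Ordering by small offsets comes from \cite{NY,GN}. Direct sums and random hiding are used in \cite{WS,DG}. Placing each link in a random component is a finite-sum analogue of the probabilistic zero-chains of \cite{ACD}.

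Two further steps are needed. The chain must be monotone and Lipschitz from $\ell_\infty$ to $\ell_1$, with a constant logarithmic in its length. It must also be split among the components so that only one of them carries any information about the next link.

\subsection{A monotone chain}
Fix $N\ge2$ and put $H=20\log N$ and $A=3H^3$. For $z\in\R^N$, let $z_{\le t}$ be $z$ with the coordinates after $t$ set to zero, and let $z_{<t}=z_{\le t-1}$.

\begin{lemma}\label{lem:G}
There is a map $G:\R^N\to\Delta_N$ with the following properties.

\noindent(a) $G$ is monotone and $\|G(z)-G(z')\|_1\le2H\|z-z'\|_\infty$.

\noindent(b) If $z_t\ge z_s+A$ for all $s\ne t$, then $G(z)=e_t$.

\noindent(c) If $|z_s|\le1/(4N)$ for all $s\ge t$, then $G(z)$ is supported on $[t]$ and $G(z)=G(z_{\le t})$.
\end{lemma}
\begin{proof}
Let $\eta=2e^{-H}=2N^{-20}$. For $\lambda\in\Delta_N$ put $a_s=\lambda_s+\eta$ and $M_s=\eta+\sum_{j=s}^Na_j$, so that $M_{N+1}=\eta$. All these numbers lie in $[\eta,2]$. Define $S:\Delta_N\to\R^N$ by
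\[
S_s(\lambda)=\frac sN+M_{s+1}\Big(\log\frac{a_s}\eta-H^2\log\frac{M_{s+1}}\eta\Big).
\]
Both logarithms lie in $[0,H]$, so
\begin{equation}\label{eq:Sb}
-H^3M_{s+1}\le S_s(\lambda)-s/N\le HM_{s+1}.
\end{equation}

We show that $S$ is strongly monotone in $\ell_1$. Let $u\in\R^N$ have zero sum and put $U_s=\sum_{j\ge s}u_j$, so that $U_1=U_{N+1}=0$. Set $b_s=1+\log(M_s/\eta)\ge1$ and $r_s=a_s/M_s$. Then
\[
b_s-b_{s+1}=-\log(1-r_s)\ge r_s,\qquad\text{and hence}\qquad\sum_sr_s\le H.
\]
Differentiating $S$ in the direction $u$ gives
\[
\ip{u,S'(\lambda)u}=\sum_s\Big(\frac1{r_s}-1\Big)u_s^2+\sum_su_sU_{s+1}\log\frac{a_s}\eta-H^2\sum_sb_{s+1}u_sU_{s+1}.
\]
Since $U_{s+1}=U_s-u_s$, the second sum is at least $-H\sum_s(|u_sU_s|+u_s^2)$. For the third, use $-2u_sU_{s+1}=u_s^2+U_{s+1}^2-U_s^2$ and sum by parts:
\[
-2\sum_sb_{s+1}u_sU_{s+1}=\sum_sb_{s+1}u_s^2+\sum_s(b_s-b_{s+1})U_s^2\ge\sum_s(u_s^2+r_sU_s^2).
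\]
As $H^2/2\ge H+1$, we conclude that
\[
\ip{u,S'(\lambda)u}\ge\sum_s\Big(\frac{u_s^2}{r_s}-H|u_sU_s|+\frac{H^2}2r_sU_s^2\Big)\ge\sum_s\frac{u_s^2}{2r_s}\ge\frac{\|u\|_1^2}{2H}.
\]
The last step is the Cauchy--Schwarz inequality. Integrating along a segment yields $\ip{S(\lambda)-S(\lambda'),\lambda-\lambda'}\ge\|\lambda-\lambda'\|_1^2/(2H)$.

Let $G(z)$ be the solution $\lambda\in\Delta_N$ of
\begin{equation}\label{eq:Gdef}
\ip{S(\lambda)-z,\lambda'-\lambda}\ge0\qquad\text{for all }\lambda'\in\Delta_N.
\end{equation}
It exists by continuity and compactness, and it is unique by strong monotonicity. Adding \eqref{eq:Gdef} for $z$ and $z'$ gives
\[
\ip{z-z',G(z)-G(z')}\ge\|G(z)-G(z')\|_1^2/(2H),
\]
which proves (a).

Condition \eqref{eq:Gdef} says that $\lambda$ is supported on the maximizers of $s\mapsto z_s-S_s(\lambda)$. By \eqref{eq:Sb}, two coordinates of $S(\lambda)$ differ by at most $2H^3+2H+1\le A$. This proves (b).

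For (c), let $\lambda$ solve the analogue of \eqref{eq:Gdef} on the face of vectors supported on $[t]$. It depends only on $z_{\le t}$. For $s\ge t$ we have $M_{s+1}\le N\eta$, so \eqref{eq:Sb} gives $|S_s(\lambda)-s/N|\le H^3N\eta\le1/(4N)$. For $s>t$ it follows that
\[
S_s(\lambda)-S_t(\lambda)\ge\frac1{2N}\ge z_s-z_t.
\]
Thus no index after $t$ has a larger value of $z_s-S_s(\lambda)$ than $t$ does, and $\lambda=G(z)$. The same argument applies to $z_{\le t}$.
\end{proof}

In (c), the coordinates of $G(z)$ before $t$ may still depend on $z_t$. Splitting $G$ by coordinates would therefore reveal $z_t$ through many components. The next lemma confines this dependence to one summand.

\begin{lemma}\label{lem:split}
Let $\nu=1/(16N^2)$. There are maps $G^1,\dots,G^N:\R^N\to\R^N$ with sum $G$ such that $G^s(z)$ is always supported on $[s]$ and the following hold.

\noindent(a) $\sum_s\|G^s(z)-G^s(z')\|_1\le8H\|z-z'\|_\infty$.

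\noindent(b) If $t\in[N+1]$ and $|z_j|\le\nu$ for all $j\ge t$, then $G^s(z)=0$ for $s>t$ and $G^s(z)=G^s(z_{<t})$ for $s<t$.
\end{lemma}
\begin{proof}
Let $\hat z_j=\operatorname{sign}(z_j)(|z_j|-\nu)_+$ and $E(z)=G(z)-G(\hat z)$. Then $\|E(z)\|_1\le2H\nu$, and $E$ is $4H$-Lipschitz from $\ell_\infty$ to $\ell_1$. Put $\zeta_0=0$, $\zeta_N=1$ and
\[
\zeta_s(z)=\min\Big\{1,\big(2-8N\max_{j\ge s}|z_j|\big)_+\Big\}\qquad(1\le s<N).
\]
The weights $\pi_s=\zeta_s-\zeta_{s-1}$ are nonnegative and sum to one. They satisfy $\sum_s|\pi_s(z)-\pi_s(z')|\le16N^2\|z-z'\|_\infty$. With $G_s$ the $s$th coordinate of $G$, define
\[
G^s(z)=G_s(\hat z)\,e_s+\pi_s(z)E(z).
\]
These maps sum to $G$, and (a) holds with the constant $2H+4H+16N^2\cdot2H\nu=8H$.

If $\pi_s(z)>0$, then either $s=N$ or $|z_j|\le1/(4N)$ for all $j\ge s$. In both cases $E(z)$ is supported on $[s]$ and $E(z)=E(z_{\le s})$, by Lemma~\ref{lem:G}(c) applied to $z$ and $\hat z$. This proves the support claim.

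Now assume the hypothesis of (b). For $s>t$ we have $\zeta_{s-1}=\zeta_s=1$ and $G_s(\hat z)=0$, so $G^s(z)=0$. Replacing $z$ by $z_{<t}$ changes neither $\hat z$ nor any $\zeta_j$, because $\nu\le1/(8N)$. If $s<t$ and $\pi_s(z)>0$, then also $E(z)=E(z_{\le s})=E(z_{<t})$. Hence $G^s(z)=G^s(z_{<t})$.
\end{proof}

\subsection{The finite-sum instance}
An algorithm may choose each call $(i,x)\in[n]\times X$, and its output $\bar x\in X$, as any measurable function of its random seed and the earlier answers.

\begin{theorem}\label{thm:lower}
Let $1\le p\le2\le q\le\infty$ or $2\le p=q<\infty$. There are constants $c_p,C_p>0$ with the following property. Let $\kappa=LR^2/\epsilon\ge1$, $d\ge(2n\kappa)^{C_p}$, $X=Z=R\B_p$ and $h=0$. Suppose that a randomized algorithm makes at most $Q$ calls and attains $\cG(\bar x)\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions~\ref{as:lip} and \ref{as:mon} in the $\ell_q$ norm. Then
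\[
Q\ge c_p\Big(n+\frac{n^{\max\{1-p/4,\,1/2\}}\,\kappa^{p/2}}{\log^{2p}(2\kappa)}\Big).
\]
For $p=1$, the same bound holds with $X=Z=R\Delta_d$.
\end{theorem}
\begin{proof}
By scaling we may take $R=1$.

\emph{Step 1: the term $n$.} Let one uniformly random component be the constant $\pm2n\epsilon(e_1-e_2)$, with a random sign, and let the others vanish. Testing with $e_1$ and $e_2$ shows that the gaps of any point under the two signs sum to at least $4\epsilon$. The algorithm misses the special component with probability at least $1-Q/n$, and it then fails for at least one sign. Hence $(1-Q/n)/2\le1/3$, that is, $Q\ge n/3$.

\emph{Step 2: the random instance.} Fix $N\ge2$. Let $m=1$ if $p\le2$ and $m=n$ if $p>2$. Divide the components into $m$ blocks of size $k=n/m$. Set
\[
\rho=\frac1{2A(mN)^{1/p}},\qquad\sigma=\frac{L\rho\,m^{1/q}}{8H\sqrt k},\qquad d_0=\lceil8nN(\rho\nu)^{-p}\rceil,
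\]
and suppose that $d>mNd_0$. Give each pair $(b,t)\in[m]\times[N]$ its own group of $d_0$ coordinates. Choose a coordinate $j(b,t)$ in this group and a component $i(b,t)$ in block $b$, all uniformly and independently. Define $J_b\lambda=-\sum_t\lambda_te_{j(b,t)}$ and $z^b(x)=J_b^\top x/\rho$. For $i$ in block $b$, let
\[
F_i(x)=\sigma kJ_b\sum_{t:\,i(b,t)=i}G^t(z^b(x)),\qquad\text{so that}\qquad F(x)=\frac\sigma m\sum_bJ_bG(z^b(x)).
\]
The operator $F$ is monotone because $G$ is. The dual norm of $\ell_q$ is at most the $\ell_1$ norm. Lemma~\ref{lem:split}(a) and H\"older's inequality therefore give
\begin{align*}
\frac1n\sum_i\|F_i(x)-F_i(y)\|_*^2&\le\frac1n\Big(\frac{8H\sigma k}\rho\Big)^2\sum_b\|J_b^\top(x-y)\|_\infty^2\\
&\le\frac1n\Big(\frac{8H\sigma k}\rho\Big)^2m^{1-2/q}\|x-y\|_q^2=L^2\|x-y\|_q^2.
\end{align*}
In Steps 3 and 4 we suppose that $Q\le nN/512$.

\emph{Step 3: few chains are completed.} Run the algorithm against a simulated oracle that keeps a counter $t_b$, initially $1$, for each block. Consider a call $(i,x)$ with $i$ in block $b$. If $t_b\le N$ and $i=i(b,t_b)$, the oracle increases $t_b$ by one. It then returns
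\[
\sigma kJ_b\sum_{s<t_b:\,i(b,s)=i}G^s\big(z^b(x)_{<t_b}\big).
\]
Since $G^s$ is supported on $[s]$, this answer involves only the choices made for pairs $(b,s)$ with $s<t_b$. Condition on the seed, on the history of the counters, and on these choices in all blocks. The remaining coordinates $j(b,s)$ are still uniform in their groups. The index $i(b,t_b)$ is uniform among the components of block $b$ that have not been called since the last increase of $t_b$.

Call a query point, or the output, \emph{good} if $|z^b_s(x)|\le\nu$ for all $b$ and all $s\ge t_b$, using the counters at the time the point is chosen. At a good point the simulated and true answers agree. Indeed, Lemma~\ref{lem:split}(b) for the old counter removes all later summands from the true answer. The same lemma for the new counter identifies the remaining summands.

A point of $\B_p$ has at most $(\rho\nu)^{-p}$ entries of magnitude above $\rho\nu$. Its conditional probability of not being good is thus at most $(\rho\nu)^{-p}/d_0\le1/(8nN)$. There are at most $Q+1\le nN$ points. With probability at least $7/8$, all of them are good, and the simulated and true runs coincide.

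Next we count increases of the counters in the simulated run. If fewer than $k/2$ candidates for $i(b,t_b)$ have been excluded, a call causes an increase with probability at most $2/k$. Every other increase follows at least $k/2$ unsuccessful calls for the same link, so there are at most $2Q/k$ of those. The expected number of increases is at most $4Q/k\le mN/128$. By Markov's inequality, with probability at least $7/8$, at most $m/16$ blocks are \emph{complete}, meaning that $t_b=N+1$. Both events occur with probability at least $3/4$.

\emph{Step 4: the gap.} Assume both events and put $\bar z^b=z^b(\bar x)$. Let $s_b$ index a largest entry of $\bar z^b$. Let $x$ be the vector supported on the chosen coordinates with $z^b(x)=-2A\mathbf 1+Ae_{s_b}$ for all $b$. Then $x\ge0$ and $\|x\|_p\le2A\rho(mN)^{1/p}=1$. In the simplex case, we put the missing mass on a coordinate outside all groups. Lemma~\ref{lem:G}(b) gives $G(z^b(x))=e_{s_b}$, so
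\[
\cG(\bar x)\ge\ip{F(x),\bar x-x}=\frac{\sigma\rho}m\sum_b\big(A+\max_s\bar z^b_s\big).
\]
In an incomplete block, $\max_s\bar z_s^b\ge\bar z_N^b\ge-1$ because $\bar x$ is good. If $m=1$, there is no complete block. Otherwise $p>2$, and in complete blocks we use $\max_s\bar z^b_s\ge-N^{-1/p}\|\bar z^b\|_p$. Since $\sum_b\|\bar z^b\|_p^p\le\rho^{-p}$, H\"older's inequality gives
\[
\sum_{b\text{ complete}}N^{-1/p}\|\bar z^b\|_p\le(m/16)^{1-1/p}\cdot2Am^{1/p}\le Am/2.
\]
In both cases, with $\bar p=\max\{2,p\}$,
\begin{equation}\label{eq:gaplow}
\cG(\bar x)\ge\sigma\rho\Big(\frac A2-1\Big)\ge\frac{\sigma\rho A}4=\frac{L}{384H^4\,n^{1/\bar p}N^{2/p}}.
\end{equation}

\emph{Step 5: the choice of $N$.} Take
\[
N=\Big\lfloor c'_p\,\frac{(\kappa n^{-1/\bar p})^{p/2}}{\log^{2p}(2\kappa)}\Big\rfloor
\]
with a small constant $c'_p>0$, and note that $1-p/(2\bar p)=\max\{1-p/4,1/2\}$. If $N<2$, the claimed bound is of order $n$ and follows from Step 1. Otherwise, for small $c'_p$, we have $N\le(2\kappa)^{p/2}$ and $H\le10p\log(2\kappa)$, and the right side of \eqref{eq:gaplow} exceeds $\epsilon$. The requirement $d>mNd_0$ holds if $C_p$ is large enough.

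An algorithm with $Q\le nN/512$ therefore fails with probability at least $3/4$ on the random instance, and hence on some fixed instance. Thus $Q>nN/512$. Together with Step 1, this proves the theorem.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, the optimal number of calls for success probability $2/3$ is
\[
n+n^{\max\{1-p/4,\,1/2\}}\,(LR^2/\epsilon)^{p/2},
\]
up to factors depending on $p$ and polylogarithmic factors in $n$, $\kappa$ and $d$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For $p\le2$, stop VR-Cut after three times its expected cost bound in Corollary~\ref{cor:rates}(c). For $p>2$, apply Corollary~\ref{cor:uc} with accuracy $\epsilon/3$; the gap is nonnegative because $Z$ contains a solution. In both cases, Markov's inequality gives success probability at least $2/3$.
\end{proof}

\section{Conclusions}
The optimal exponents for finite-sum monotone VIs depend on the domain. Using variance reduction to deepen exact cuts gives a bound in terms of the cutting number, which improves $n+\sqrt n/\epsilon$ to $\tO(n+n^{3/4}/\sqrt\epsilon)$ on the simplex with the Euclidean norm. Our upper and lower bounds agree up to logarithms for $p\le2\le q$ and for $p=q\ge2$. We have not determined the optimal finite-sum complexity for $p<q<2$ or $2<p<q$. It would also be useful to know whether the improved rates can be reached with the arithmetic cost of a mirror step per call.

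\end{document}
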